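\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\paraheader}[1]{\smallskip\noindent{\sffamily\bfseries #1}}

\begin{document}

\title{Latency Advantages in Common-Value Auctions with Many Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The last bidder in a sealed-bid auction for a volatile asset knows more than his rivals, but those rivals need not be equally informed. We study a first-price common-value auction with a reserve price and any number of early bidders. The last mover knows the value and the signal of one early bidder, the runner-up. If the other early signals jointly add nothing to the runner-up's information about the value, we show that an equilibrium exists and that all equilibria have the same explicit price distribution and profits. This extends the theorem of Moallemi, Pai and Robinson, whose early bidders are uninformed. Without that condition, we bound the last mover's profit, and the bound is sharp as the number of bidders grows. With a zero reserve, an uninformed runner-up and value distribution $F$, the supremum of his profit is $\int F\ln(1/F)$, against $\int F(1-F)$ with two bidders. Finally, we let two bidders hold independent exclusive signals. If the value is continuous, strictly increasing and supermodular in these signals, and the reserve sets an interior entry threshold, then the known two-bidder equilibrium is the only equilibrium, however many bidders without exclusive information take part.
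\end{abstract}

\section{Introduction}

When a volatile asset is sold by sealed bid, a bidder who can wait sees more of the price path before committing. \citet{mpr} analyze this advantage in a first-price auction with a reserve price. Their main theorem gives the equilibrium between Bob, who knows the value, and Alice, who knows only its distribution. They allow further early bidders if these are as uninformed as Alice.

With three or more latencies, this description no longer applies. The second-to-last bidder has private information relative to slower bidders, and a slow bidder does not know what bid distribution she faces. Early bidders may also hold signals that Bob cannot see. We ask how much of the two-bidder solution survives, and what replaces it when it fails.

We have three main results. In the first two, Bob knows the value and Alice's signal.

First, suppose Alice's signal is \emph{sufficient}: given her signal, the early signals are jointly independent of the value. We construct an equilibrium and prove that every equilibrium has the same joint distribution of value and price, and the same profits (Theorem~\ref{thm:main}). The value distribution may have atoms and gaps, and we assume no monotonicity or smoothness of strategies. For nested signals and continuous conditional distributions we describe the whole set of equilibria (Corollary~\ref{cor:ladder}).

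Second, we drop sufficiency. In every equilibrium the price still stochastically dominates Bob's two-bidder bid, which bounds his profit (Theorem~\ref{thm:bound}). The bound is sharp (Theorem~\ref{thm:sharp}). Suppose Alice is uninformed and the value is nondegenerate with mean above the reserve. With $k$ further bidders, the supremum of Bob's profit falls short of the bound by exactly order $1/k$. As $k$ grows he can approach the bound even if he sees every rival's signal. Thus additional bidders can help the last mover. In the Black--Scholes model with a zero reserve and a short lead, they can raise his profit by about $60\%$.

Third, we let two bidders hold independent exclusive signals, as in the recent work of \citet{mprs}. Under their assumptions for a finite reserve, together with supermodularity of the value, their equilibrium is unique among all mixed equilibria. It remains unique when any number of bidders without exclusive information are added, because all of them abstain (Theorem~\ref{thm:two}).

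\subsection{Applications}

Multiple concurrent proposers have been suggested as a way to protect on-chain auctions from censorship \citep{fox}. Such designs bring several bidders with different latencies into one auction.

\paraheader{One price feed.} If all bidders watch the same feed with known delays, only the last two affect prices and profits. Adding slower proposers does not raise the price.

\paraheader{Private feeds.} If early bidders have information of their own, the two-bidder formula can understate what the last mover earns. Theorem~\ref{thm:bound} gives a guarantee that does not depend on this information.

\subsection{Literature Review}

Auctions with one informed bidder go back to \citet{wilson}. \citet{emw} solve the case of several uninformed rivals, and we use their device of randomized ranks to handle atoms. \citet{dubra} repairs their uniqueness proof. Reserve prices appear in \citet{hp}, \citet{hpw} and \citet{mpr}. The bid function in Theorem~\ref{thm:main} is the one from this literature, applied conditionally on Alice's signal. The principle that a bidder earns nothing when a rival knows her information is in \citet{mw}. What is new in Theorem~\ref{thm:main} is that the outcome is forced in the presence of further bidders with different, possibly correlated, signals.

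\citet{bbm} find the lowest price distribution over all information structures with $n$ bidders. We borrow their use of deviations that raise all low bids to a common level. At a zero reserve, the price bound in Theorem~\ref{thm:bound} is the limit of theirs as $n\to\infty$. Their extremal structure is symmetric and no bidder in it knows the value. Theorem~\ref{thm:sharp} needs different constructions, in which one fully informed bidder collects all of the bidders' profit.

For two bidders with exclusive signals, \citet{ct} give a quantile construction of equilibrium, and \citet{lp} prove uniqueness in monotone strategies with a reserve price under regularity conditions. \citet{mprs} construct the reserve-price equilibrium that we use and apply their model to the location of proposers. The last step in our proof of Theorem~\ref{thm:two} is the standard two-bidder argument. The main work is to exclude the other bidders. We do not solve auctions in which three or more bidders have exclusive signals.

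\section{Model}\label{sec:model}

The baseline model has risk-neutral bidders and the following elements.
\begin{enumerate}
\item One good has common value $v\ge0$, with finite mean.
\item There are $m\ge1$ early bidders. Bidder $i$ observes a signal $S_i$. Bidder $1$ is Alice, the runner-up.
\item Bob observes a signal $S_B$ that determines $v$ and $S_1$. He may see all, some or none of the other signals. Nobody sees another's bid.
\item The reserve price is $L\ge0$. Bob abstains or bids at least $L$. An early bidder abstains or bids more than $L$; as in \citet{mpr}, an early bid of $L$ cannot win. The highest bidder wins and pays her bid.
\end{enumerate}
Ties are broken by any lottery that depends only on the set of tied bidders. Signals take values in standard Borel spaces and have an arbitrary joint distribution. An equilibrium is a Bayesian Nash equilibrium in mixed strategies.

We say that Alice's signal is \emph{sufficient} if $v$ is independent of $(S_1,\dots,S_m)$ conditional on $S_1$.

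\paraheader{Bids.} Write $A_i$ and $B$ for the bids, with abstention recorded as $L$. Let $Y=\max_iA_i$ and $P=\max\{B,Y\}$. Thus $P$ is the price if the good is sold, and is $L$ otherwise. We write $\E[X;E]$ for $\E[X\mathbf 1_E]$. By bidding just above $c\ge L$, any bidder can approach the payoff of bidding $c$ and winning all ties. Realized equilibrium payoffs are at most $v$ and have nonnegative mean, so they are integrable, and so is $P$.

\paraheader{Quantiles.} Given $S_1=s$, let $F$ be the distribution function of $v$, $q$ its left-continuous quantile function and $\mu$ its mean. We suppress the dependence on $s$. The \emph{rank} of $v$ is $U=F(v-)+\xi\,(F(v)-F(v-))$, where $\xi$ is an independent uniform draw. Given $S_1$, the rank is uniform and $v=q(U)$. For $0<u\le1$ and $c\ge L$, define
\begin{gather*}
\gamma(u)=\frac1u\int_0^uq(t)\,dt,\qquad \beta(u)=\max\{L,\gamma(u)\},\\
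H(c)=\Pr(\beta(U)\le c\mid S_1=s),\qquad u_L=H(L),\qquad b_0=\beta(0+).
\end{gather*}
The profits that arise below belong to the family
\begin{equation}\label{eq:Pi}
\Pi_k=\int_0^1\bigl(q(u)-\beta(u)\bigr)^+\max\{u,u_L\}^{1/k}\,du,
\qquad k\in\{1,2,\dots,\infty\},
\end{equation}
where $1/\infty=0$.

\subsection{Application to On-Chain Auctions}

Suppose bidders compete to fill an order for a token whose price $p_t$ is a martingale. Early bidder $i$ sees the price path up to time $t_i$, and Bob sees it up to time $T$, where $t_m\le\dots\le t_1<T$. Then $v=p_T$, and Alice's signal is sufficient because it determines the other early signals.

Sufficiency still holds if $t_2,\dots,t_m$ are private random times, independent of the price and at most $t_1$. It also holds if bidders $2,\dots,m$ share a source of randomness that is independent of the price.

\section{Results}

\subsection{Equilibrium in the Baseline Model}

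\begin{theorem}\label{thm:main}
Suppose Alice's signal is sufficient, and let $U'$ be an independent uniform draw.
\begin{enumerate}
\item[(i)] The following is an equilibrium. Bob bids $\beta(U)$ if $v>L$ and abstains otherwise. Alice bids $\beta(U')$ if this exceeds $L$ and abstains otherwise. All other bidders abstain.
\item[(ii)] In every equilibrium, each early bidder has zero expected profit. Conditional on almost every value of $S_1$, Bob's expected profit is $\Pi_1$, we have $\Pr(Y\le c)=H(c)$ for all $c\ge b_0$, and
\[
(v,P)\quad\text{has the law of}\quad\bigl(q(U),\ \beta(\max\{U,U'\})\bigr).
\]
\end{enumerate}
\end{theorem}

Two comments may help in reading the statement.

\paraheader{The two-bidder case.} Let $m=1$, let Alice be uninformed, and let $F$ have a density with support $\mathbb R_+$. Then $\gamma(F(x))=\E[v\mid v<x]$, and part (i) gives the strategies in Theorem~1 of \citet{mpr}.

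\paraheader{The role of sufficiency.} The condition cannot be imposed one bidder at a time. Theorem~\ref{thm:sharp}(i) gives equilibria in which each early signal, taken alone, is independent of $v$, and yet Bob earns more than $\Pi_1$.

\begin{corollary}\label{cor:ladder}
Suppose every early signal is a function of $S_1$, and $F$ is continuous for almost every $s$. A profile is an equilibrium if and only if, almost surely, Bob acts as in Theorem~\ref{thm:main}(i) and $Y$ has conditional distribution function $H$.
\end{corollary}

\subsubsection{Proof of Theorem~\ref{thm:main}}

The idea is to show that the bidders' total profit is at most what Bob can secure alone. This forces several inequalities to be equalities. Probabilities and expectations are conditional on $S_1=s$ unless stated otherwise.

We begin with some properties of $\beta$. They are proved in the appendix, as is Corollary~\ref{cor:ladder}.

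\begin{lemma}\label{lem:beta}
Let $u_1=H(b_0)$.
\begin{enumerate}
\item[(a)] On $(u_1,1]$, the function $\beta=\gamma$ is strictly increasing and locally absolutely continuous, with $\beta'=(q-\beta)/u$ almost everywhere. For each $u_2>u_1$, the difference $q-\beta$ is bounded below by a positive constant on $[u_2,1)$. The only possible atom of $\beta(U)$ is at $b_0$, and if $b_0>L$ then $v=b_0$ on that atom.
\item[(b)] For $c>L$, we have $\E[v-c;\beta(U)<c]=-(c-\mu)^+$.
\item[(c)] For $b\ge L$, we have $(q(u)-b)H(b)\le(q(u)-\beta(u))\max\{u,u_L\}$. If $q(u)>\beta(u)$, then $H(\beta(u))=\max\{u,u_L\}$.
\end{enumerate}
\end{lemma}

The next lemma contains part (i).

\begin{lemma}\label{lem:exist}
Assume sufficiency, and let Bob act as in Theorem~\ref{thm:main}(i). Suppose that, given $S_1$, the early bids are independent of $S_B$ and $Y$ has distribution function $H$. Then the profile is an equilibrium.
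\end{lemma}
\begin{proof}
Bob's payoff from $b\le v$ is at most $(v-b)H(b)$. By Lemma~\ref{lem:beta}(a), his prescribed bid ties with probability zero when $v>\beta(U)$. So it is optimal by Lemma~\ref{lem:beta}(c).

Let an early bidder bid $c>L$, and condition on all early signals and the other early bids. By sufficiency, $U$ is still uniform. Ties with Bob contribute nothing, by Lemma~\ref{lem:beta}(a). Her payoff is therefore her chance of beating the other early bidders times $-(c-\mu)^+$. This is never positive. It is zero at the bids she uses, since $Y\le\max\{L,\mu\}$.\qed
\end{proof}

The following lemma does not need sufficiency.

\begin{lemma}\label{lem:zero}
In every equilibrium, for almost every $s$, Alice earns zero and
\begin{equation}\label{eq:Z}
\E[v-c;P\le c]\le0\qquad\text{for all }c\ge L.
\end{equation}
\end{lemma}
\begin{proof}
Let $R=\max\{B,A_2,\dots,A_m\}$. Given $s$, Alice's bid is independent of all signals and all other bids. Suppose she earns $\pi>0$. Then she never abstains. Let $a$ be the lowest point of the support of her bid.

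Suppose she has no atom at $a$. She has optimal bids $c\downarrow a$, and each satisfies $\pi\le\E[(v-a)^+;R\le c]$. Hence $\Pr(v>a,R\le a)>0$. So with positive probability Bob has $v>a$, chooses $B\le a$, and assigns positive probability to $A_2,\dots,A_m\le a$. He then loses to Alice almost surely, whereas a bid in $(a,v)$ has positive profit. This is a contradiction.

Suppose she has an atom at $a$. That bid earns $\pi$, so with positive probability she wins at price $a$ while $v>a$. Hence with positive probability Bob has $v>a$, chooses $B\le a$, and assigns positive probability to Alice winning at $a$. His payoff is then strictly below $(v-a)\Pr(Y\le a\mid S_B)$. He can approach this amount by bidding just above $a$, again a contradiction.

So Alice earns zero, and bidding just above $c$ shows that $\E[v-c;R\le c]\le0$. Multiplying by $\Pr(A_1\le c)$ gives \eqref{eq:Z}.\qed
\end{proof}

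Among events of probability $t>0$, the conditional mean of $v$ is at least $\gamma(t)$. Equality requires that $v$ has on the event the law of $q(U)$ given $U\le t$. In particular, for any event $E$ and any $c\ge L$,
\begin{equation}\label{eq:rearr}
\E[v-c;E]\le0\quad\Longrightarrow\quad\Pr(E)\le H(c).
\end{equation}
Fix an equilibrium, and put
\[
G(c)=\Pr(Y\le c),\qquad Q(c)=\Pr(P\le c),\qquad w(x)=\sup_{b\ge L}\,(x-b)^+G(b).
\]

\begin{lemma}\label{lem:squeeze}
Assume sufficiency. Every early bidder earns zero ex ante. For almost every $s$, we have $Q=GH$ and $G(\beta(1))=1$, Bob earns $\E[w(v)]$, and
\begin{equation}\label{eq:opt}
w(q(u))=(q(u)-\beta(u))^+\,G(\beta(u))\quad\text{for almost every }u.
\end{equation}
\end{lemma}
\begin{proof}
By sufficiency, $Y$ is independent of $U$. If $G(c)>0$, then $v$ still has law $F$ conditional on $\{Y\le c\}$, and this event contains $\{P\le c\}$. Applying \eqref{eq:Z} and \eqref{eq:rearr} under this conditioning gives $Q(c)\le G(c)H(c)$. This also holds if $G(c)=0$. Note that $GH$ is the distribution function of $P^*=\max\{\beta(U),Y\}$.

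The bidders' realized total profit is $v-P$ if $P>L$, and at most $(v-L)^+$ if $P=L$. So its conditional mean $\Sigma$ satisfies
\[
\Sigma\le\E[v-P^*]+\E[(L-v)^+;Y=L]-\int_L^\infty(GH-Q)\,dc.
\]
Since $v<L$ implies $\beta(U)=L$, the variable $v-P^*+(L-v)^+\mathbf 1_{\{Y=L\}}$ equals $(v-\beta(U))^+$ on $\{Y\le\beta(U)\}$. It equals $v-Y$ elsewhere. By Lemma~\ref{lem:beta}(b),
\[
\Sigma\le\E\bigl[(v-\beta(U))^+G(\beta(U))\bigr]-\E[(Y-\mu)^+;Y>L]-\int_L^\infty(GH-Q)\,dc.
\]
The first term is at most $\E[w(v)]$, and the two subtracted terms are nonnegative.

For each rational $b>L$, Bob's interim payoff is at least $(v-b)^+\Pr(Y\le b\mid S_B)$. Condition on $v$ and take the supremum over $b$. This shows that Bob's conditional profit $\pi_B$ is at least $\E[w(v)]$. Thus $\Sigma\le\pi_B$ for almost every $s$.

Early bidders can abstain, so the average of $\Sigma-\pi_B$ over $s$ is nonnegative. Hence they earn zero, and every inequality above is an equality for almost every $s$. Right continuity gives $Q=GH$ everywhere, and $Y\le\max\{L,\mu\}=\beta(1)$ almost surely.\qed
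\end{proof}

It remains to identify $G$. Put $z(u)=G(\beta(u))$. If $u>u_1$ satisfies \eqref{eq:opt}, then $t=u$ maximizes $(q(u)-\beta(t))z(t)$. For $t>u$ this gives
\[
0\le z(t)-z(u)\le\frac{\beta(t)-\beta(u)}{q(u)-\beta(u)}.
\]
Such points $u$ are dense and $z$ is monotone. By Lemma~\ref{lem:beta}(a), $z$ is therefore absolutely continuous on $[u_2,1]$ for each $u_2>u_1$. The first-order condition $(q-\beta)z'=\beta'z$ holds almost everywhere and reduces to $z'=z/u$. Since $z(1)=1$, we get $z(u)=u$ on $(u_1,1]$. By right continuity, $G=H$ on $[b_0,\infty)$. If $u_1=1$, the same conclusion follows directly from $G(\beta(1))=1$.

Bob's profit is now $\Pi_1$, by \eqref{eq:opt} and Lemma~\ref{lem:beta}(c). Also $Q=H^2$, because $H$ vanishes below $b_0$. Finally, let $0<H(c)<1$. Conditional on $\{Y\le c\}$, the event $\{P\le c\}$ has probability $H(c)$, and the mean of $v$ on it is at most $c=\gamma(H(c))$. The equality case noted before \eqref{eq:rearr} gives
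\begin{equation}\label{eq:joint}
\Pr(v\in\cdot\,,\ P\le c)=H(c)\,\Pr\bigl(q(U)\in\cdot\,,\ U\le H(c)\bigr).
\end{equation}
This also holds when $H(c)\in\{0,1\}$, and it is the joint law in part (ii).\qed

\subsection{Equilibrium Payoffs without Sufficiency}

We now let bidders $2,\dots,m$ have arbitrary signals. The next result applies to every equilibrium, but does not assert that one exists.

\begin{theorem}\label{thm:bound}
In every equilibrium of the model of Section~\ref{sec:model}, conditional on almost every value of $S_1$, we have $\Pr(P\le c)\le H(c)$ for all $c\ge L$, and the bidders' total expected profit is at most $\Pi_\infty$. In particular, Bob's ex ante profit is at most $\E[\Pi_\infty]$.
\end{theorem}
\begin{proof}
Combining \eqref{eq:Z} and \eqref{eq:rearr} gives $Q\le H$. Realized total profit is at most $\max\{v,L\}-P$, and $\max\{v,L\}-\beta(U)=(v-\beta(U))^+$. Hence
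\begin{equation}\label{eq:slack}
\Sigma\le\Pi_\infty-\int_L^\infty(H-Q)\,dc.
\end{equation}
The last claim follows because early bidders have nonnegative ex ante profits.\qed
\end{proof}

In Theorem~\ref{thm:main} the price is distributed as the larger of two draws from $H$. Theorem~\ref{thm:bound} guarantees only one draw. The seller can indeed lose almost all of the difference to Bob.

\begin{theorem}\label{thm:sharp}
Let Alice be uninformed, and fix a nondegenerate $F$ with mean $\mu>L$. Let $M_k$ be the supremum of Bob's profit over all signal structures with $k\ge1$ early bidders besides Alice, and over all their equilibria.
\begin{enumerate}
\item[(i)] For each $k$ there are a signal structure and an equilibrium in which Bob earns $\Pi_k$ and each early signal, taken alone, is independent of $v$.
\item[(ii)] There is $C_0>0$, depending only on $F$ and $L$, such that for all $k$,
\[
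\frac{C_0}{k}\le\Pi_\infty-M_k\le\frac{\mu}{k}.
\]
\item[(iii)] For each $\varepsilon>0$ there is a signal structure with finitely many bidders in which Bob observes every signal, and which has an equilibrium where he earns at least $\Pi_\infty-\varepsilon$.
\end{enumerate}
\end{theorem}

The construction for (iii) uses rumors. One early bidder is told the true rank. Occasionally, when the value is low, many bidders are told the same false high rank. This event is rare for the auction as a whole, but it is likely enough for a bidder who hears a high rank that she does not raise her bid.

When $L=0$, we have $q(u)-\beta(u)=u^{-1}\int_0^\infty F(x)\mathbf 1_{\{F(x)<u\}}\,dx$. Exchanging the integrals in \eqref{eq:Pi} gives
\[
\Pi_k=k\int_0^\infty F\,(1-F^{1/k})\,dx,\qquad \Pi_\infty=\int_0^\infty F\ln(1/F)\,dx.
\]
Thus $\Pi_1$ is the exchange option value found by \citet{mpr}, and $\Pi_k$ increases to the cumulative entropy of $F$.

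\subsection{Extension: Two Bidders with Exclusive Information}\label{sec:two}

With several price sources, two bidders may each be first to see part of the value. In this subsection, two \emph{leaders} observe a common signal $S$. Leader $i\in\{1,2\}$ also observes a type $U_i$, and nothing else. Given $S$, the types are independent and uniform on $(0,1)$. There are finitely many \emph{followers}, possibly none, whose signals are jointly independent of $(U_1,U_2)$ given $S$. Leaders may bid $L$ or more, followers may bid more than $L$, anyone may abstain, and ties are broken uniformly.

The value is integrable. Here both it and $L$ may be negative. Given $S=s$ it equals $g(U_1,U_2)$, where $g$ may depend on $s$. Write $g_1(u,t)=g(u,t)$ and $g_2(u,t)=g(t,u)$. For almost every $s$ we assume:
\begin{enumerate}
\item[(A1)] $g$ is continuous and strictly increasing in each argument, and $\int_0^1|g(u,u)|\,du$ is finite.
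\item[(A2)] Some $u_R\in(0,1)$ satisfies $\min_i\,u_R^{-1}\int_0^{u_R}g_i(u_R,t)\,dt=L$.
\item[(A3)] $g$ is supermodular: $g(x,y)+g(u,t)\ge g(x,t)+g(u,y)$ for $u\le x$, $t\le y$.
\end{enumerate}
These hold for a sum of two independent nondegenerate Gaussian increments with any finite reserve. They also hold for a product of two independent nondegenerate lognormal factors with $L>0$.

Theorem~4 of \citet{mprs} states that, under (A1) and (A2) and with no followers, the following is an equilibrium. A type $u>u_R$ of either leader bids
\begin{equation}\label{eq:two}
\frac1u\Bigl(u_RL+\int_{u_R}^ug(t,t)\,dt\Bigr).
\end{equation}
A type $u<u_R$ of leader $i$ bids $L$ if $\int_0^{u_R}(g_i(u,t)-L)\,dt>0$, and abstains otherwise.

\begin{theorem}\label{thm:two}
Under (A1)--(A3), the auction with any number of followers has exactly one equilibrium, up to null sets. The leaders use the strategies just described and all followers abstain.
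\end{theorem}

Unlike Alice, the followers do not even break even. The proof shows that once the leaders respond optimally, the followers lose money in total whenever they bid with positive probability.

\section{Continuous-Time Setting and Comparative Statics}

Return to the baseline model with $L=0$. Let $dp_t/p_t$ be a driftless Brownian increment with volatility $\sigma$, let Alice see the path up to time $t_1$, and let $v=p_T$. Put $\Delta=T-t_1$ and $a=\sigma\sqrt\Delta$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

Under sufficiency, Theorem~\ref{thm:main} and the formula of \citet{margrabe} show that Bob's profit in every equilibrium is
\begin{equation}\label{eq:bs}
\E[\Pi_1]=p_0\bigl(2\Phi(a/\sqrt2)-1\bigr).
\end{equation}
This is the two-bidder formula of \citet{mpr}, evaluated at the gap between the last two bidders. Since $\gamma(\Phi(z))=p_{t_1}\Phi(z-a)/\Phi(z)$, the bound in Theorem~\ref{thm:bound} is
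\[
\E[\Pi_\infty]=p_0\Bigl(1-\int_{-\infty}^\infty\frac{\Phi(z-a)}{\Phi(z)}\,\phi(z)\,dz\Bigr).
\]
As $a\to0$, these two quantities are asymptotic to $p_0a/\sqrt\pi\approx0.564\,p_0a$ and $p_0a\int\phi^2/\Phi\approx0.903\,p_0a$. Bob can exceed the first only if the other early bidders jointly know something about $p_T$ that Alice does not.

\section{Value of Timing Games}

In the same setting, under sufficiency, Bob's marginal gain from a publicly known delay is the derivative of \eqref{eq:bs} in $T$:
\[
p_0\,\frac{\sigma}{\sqrt{2\Delta}}\,\phi\bigl(\sigma\sqrt{\Delta/2}\bigr).
\]
This is decreasing in $\Delta$ and diverges as $\Delta\to0$. On a single feed, an entrant slower than Alice changes neither Bob's profit nor his gain from delay. An entrant between Alice and Bob lowers his profit and raises his marginal gain from delay.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:beta}}

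(a) The function $\gamma$ is nondecreasing and locally absolutely continuous on $(0,1]$. It satisfies $\gamma\le q$, $\gamma(0+)=q(0+)$, $\gamma(1)=\mu$ and $\gamma'=(q-\gamma)/u$ almost everywhere. If $u>u_1$, then $\gamma(u)>b_0\ge q(0+)$, so $q$ is not constant on $(0,u)$. Hence
\[
u\,(q(u)-\gamma(u))=\int_0^u(q(u)-q(t))\,dt
\]
is positive, and it is nondecreasing in $u$. This proves the claims on $(u_1,1]$. On $(0,u_1]$ we have $\beta=b_0$. If $b_0>L$, then $\gamma$ is constant there, so $q=b_0$ there.

(b) By (a), we may replace the event by $\{\beta(U)\le c\}=\{U\le H(c)\}$. If $c<\mu$, then $H(c)=0$ or $\gamma(H(c))=c$, and the expectation is zero. If $c\ge\mu$, then $H(c)=1$ and it is $\mu-c$.

(c) Let $J(t)=t\beta(t)$, with $J(0)=0$. For $t=H(b)\ge u_L$, we have $(q(u)-b)H(b)\le q(u)t-J(t)$. Since $J'=q$ almost everywhere on $[u_L,1]$, the right side is maximized over that interval at $t=\max\{u,u_L\}$. There $\beta(t)=\beta(u)$, which proves the inequality. Clearly $H(\beta(u))\ge\max\{u,u_L\}$. If $q(u)>\beta(u)$, taking $b=\beta(u)$ gives the reverse inequality.\qed

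\subsection{Proof of Corollary~\ref{cor:ladder}}

Given $S_1$, the early bids are independent of $(S_B,B)$. So Lemma~\ref{lem:exist} shows that the stated profiles are equilibria.

Conversely, fix an equilibrium. Since $F$ is continuous, $\beta(U)$ has no atom above $L$, so Theorem~\ref{thm:main} gives $G=H$ on all of $[L,\infty)$. Dividing \eqref{eq:joint} by $H(c)$ gives
\[
\Pr(v\in\cdot\,,\ B\le c)=\Pr(q(U)\in\cdot\,,\ \beta(U)\le c)
\]
whenever $H(c)>0$. Monotonicity in $c$ and continuity of $H$ extend this to the case $H(c)=0$. Thus $B=\beta(F(v))$ almost surely. If $B=L$ has positive probability, then $u_L>0$, and a bid of $L$ wins with probability $u_L$. On this event Bob must therefore bid when $v>L$ and abstain when $v<L$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

The assumptions imply $b_0<\mu$ and $u_1<1$.

\paraheader{Part (i).} Draw $U$ uniformly, set $v=q(U)$ and show $U$ to Bob. Draw an independent $X$ with $\Pr(X\le r)=r^{1/k}$ on $[0,1]$. If $X>U$, give all $k$ additional bidders the signal $R_i=X$. Otherwise draw their signals independently with $\Pr(R_i\le r)=(r/U)^{1/k}$ on $[0,U]$. Then
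\[
\Pr(R_i\le r\mid U=u)=r^{1/k},\qquad
\Pr(\max_iR_i\le r\mid U=u)=r\max\{r,u\}^{1/k-1}.
\]
In particular, each $R_i$ is independent of $U$. Bidder $i$ bids $\beta(R_i)$, abstaining if this equals $L$. Bob acts as in Theorem~\ref{thm:main}(i), and Alice abstains.

Bob's payoff from $b\le q(u)$ is at most $(q(u)-b)H(b)\max\{H(b),u\}^{1/k-1}$. Since $H(b)\ge u_L$, Lemma~\ref{lem:beta}(c) bounds this by $(q(u)-\beta(u))^+\max\{u,u_L\}^{1/k}$. His prescribed action attains the bound, by Lemma~\ref{lem:beta}(a) and (c). So it is optimal and he earns $\Pi_k$.

Let a bidder with signal $r$ bid $c>L$. Ties with Bob contribute nothing, so consider the event $\{\beta(U)<c\}$. If $c>\beta(r)$, she wins on this event, because no rival's signal exceeds $\max\{r,U\}$. If $c\le\beta(r)$, then $U<r$ on this event, so the other $k-1$ bidders all bid $\beta(r)$. In both cases her chance of winning is constant on the event. By Lemma~\ref{lem:beta}(b), her payoff is never positive and is zero at her prescribed action.

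If Alice bids $c$, her chance of winning on $\{\beta(U)<c\}$ depends only on how $\beta(X)$ compares with $c$. As $X$ is independent of $U$, she cannot profit either.

\paraheader{Part (ii).} By (i) and Chebyshev's integral inequality,
\[
\Pi_\infty-M_k\le\Pi_\infty-\Pi_k\le\frac1k\int_0^1q(u)\ln(1/u)\,du\le\frac\mu k.
\]
For the other inequality, take any equilibrium and write Bob's profit as $\Pi_\infty-\delta$. By \eqref{eq:slack}, each early bidder earns at most $\delta$, and $\int_L^\infty(H-Q)\le\delta$. All constants below depend only on $F$ and $L$.

\emph{Step 1: some early bid is high with probability bounded below.} Since $q>\beta>b_0$ on $(u_1,1)$, we have $\E(v-b_0)^+>\Pi_\infty$. Choose $b_0<c_1<c_2<\mu$ with $\E(v-c_2)^+>\Pi_\infty$. Bob could bid just above $c_2$ whenever $v>c_2$, so $\E[(v-c_2)^+;Y\le c_2]\le\Pi_\infty$. By integrability of $v$, there is a constant $\tau>0$ with $\Pr(Y>c_2)\ge\tau$.

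\emph{Step 2: at high prices the value usually exceeds the price by a margin.} For $c\in[c_1,\mu)$ put $\theta=q(H(c))$. By Lemma~\ref{lem:beta}(a), there is a constant $\lambda\in(0,c_2-c_1]$ with $\theta-c\ge4\lambda$ for all such $c$. Using $\E(\theta-v)^+=(\theta-c)H(c)$ and \eqref{eq:Z},
\[
\E[(\theta-v)^+;P>c]\le\E(\theta-v)^+-\E[\theta-v;P\le c]\le(\theta-c)(H(c)-Q(c)).
\]
Hence $\Pr(P>c,\ v\le c+2\lambda)\le2(H(c)-Q(c))$. This also holds for $c\ge\mu$, where $H=1$. On the event $N=\{P>c_2,\ v\le P+\lambda\}$, every $c\in[P-\lambda,P)$ satisfies $c\ge c_1$ and $v\le c+2\lambda$. Integrating over $c\ge c_1$ gives $\Pr(N)\le2\delta/\lambda$.

\emph{Step 3: each early bidder rarely bids high.} For $c\in[c_2,\mu+1]$, let $E_c=\{A_i>c_2,\ P\le c\}$ and $Q_i(c)=\Pr(E_c)$. Bidder $i$ could bid just above $c$ whenever $A_i\in(c_2,c]$, and abstain otherwise. So $\E[v-c;E_c]\le\delta$. On $E_c$ we have
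\[
v-c\ge\lambda-(\lambda+\mu+1)\mathbf 1_N-(c-P).
\]
Therefore
\[
\lambda Q_i(c)\le\delta+\frac{2(\lambda+\mu+1)}{\lambda}\,\delta+\int_{c_2}^cQ_i(t)\,dt.
\]
Gr\"onwall's inequality gives $Q_i(\mu+1)\le C\delta$ for a constant $C$. Also $\Pr(P>\mu+1)\le\int_\mu^{\mu+1}(1-Q)\le\delta$. Thus $\Pr(A_i>c_2)\le(C+1)\delta$. Summing over the $k+1$ early bidders gives $\tau\le2k(C+1)\delta$, as required.

\paraheader{Part (iii).} Fix $\ell\in(b_0,\mu)$ and $\eta\in(0,1)$. Put $u_0=F(\ell)\in(0,1)$. Call a rank \emph{low} if it is at most $u_0$, and \emph{high} otherwise. Let
\[
\Lambda(c)=\int_0^{u_0}(c-q(t))^+\,dt,
\]
so that $\Lambda(\ell)>0$. For high $u$, let $r(u)$ be the unique $c$ with
\begin{equation}\label{eq:root}
\int_{u_0}^u(q(t)-c)\,dt=(1-\eta)\Lambda(c).
\end{equation}
At $c=q(u)>\ell$ the left side is nonpositive and the right side is positive. So $r(u)<q(u)$, and it follows that $r$ is strictly increasing. Define
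\[
p(u)=\max\{\ell,r(u)\},\qquad\rho(u)=\frac{q(u)-p(u)}{\Lambda(p(u))},\qquad\bar\rho=\int_{u_0}^1\rho(u)\,du.
\]
Then $0<\rho\le q/\Lambda(\ell)$, so $\bar\rho$ is finite.

\emph{Signals.} Take an integer $k>\bar\rho$, and $k+1$ early bidders besides Alice. Draw $U$ uniformly and set $v=q(U)$. One of these $k+1$ bidders, chosen uniformly, is told $U$. If $U$ is low, then with probability $\bar\rho/k$ a false rank is drawn from the density $\rho/\bar\rho$ and told to all of the other $k$. Otherwise they are told nothing. A message consists of the rank alone. Bob sees $U$ and all messages.

\emph{Strategies.} For high $u$, define distribution functions on $[L,p(u)]$ by
\[
G_u(c)=\frac{q(u)-p(u)}{q(u)-c},\qquad K_u(c)=G_u(c)^k\,\frac{\Lambda(c)}{\Lambda(p(u))}.
\]
A bidder told a high rank $u$ draws her bid from $G_u$, where the mass at $L$ means abstention. If $U=u$ is high, Bob draws from $K_u$, where the mass at $L$ is a bid. If $U$ is low, Bob and the bidder who was told $U$ both bid $v$ when $v>L$, and abstain otherwise. Bidders with no message, including Alice, abstain.

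\emph{Bob, and a bidder told a low rank.} At a low rank, neither can win at a price below $v$, so both act optimally. At a high rank $u$, Bob earns $q(u)-p(u)$ from every bid in $[L,p(u)]$, and less from higher bids.

\emph{A bidder told a high rank $u$.} The density of receiving this message truthfully is $1/(k+1)$. The joint density of receiving it falsely while the true low rank is $t$ is $\rho(u)/(k+1)$. Her payoff from $c\in(L,p(u)]$ is therefore proportional to
\[
(q(u)-c)K_u(c)-\rho(u)\Lambda(c)G_u(c)^{k-1}=0.
\]
For $c>p(u)$ it is proportional to $q(u)-c-\rho(u)\Lambda(c)<0$.

\emph{A bidder with no message.} For such a bidder other than Alice, the payoff from $c>L$ is proportional to
\[
V(c)=-\Bigl(1-\frac{\bar\rho}k\Bigr)\Lambda(c)+\int_{p(u)\le c}(q(u)-c)\,du+\Lambda(c)\int_{p(u)>c}\rho(u)G_u(c)^k\,du,
\]
where the integrals are over high ranks. Alice's payoff is at most $V(c)$, since states with a false message add a nonpositive amount.

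Let $\hat c=\max\{c,\ell\}$. By \eqref{eq:root}, $\int_{r(u)\le\hat c}(q(u)-\hat c)\,du\le(1-\eta)\Lambda(\hat c)$. So ranks with $r(u)\le\hat c$ contribute at most $(1-\eta)\Lambda(c)$ to $V(c)$. This is immediate for $c\ge\ell$. For $c<\ell$, use $G_u\le1$ and $\rho=(q-\ell)/\Lambda(\ell)$ on these ranks.

For any $\zeta>0$, the remaining ranks contribute at most $\Lambda(c)$ times
\[
\sup_x\int_{x<r(u)\le x+\zeta}\rho(u)\,du+\int_{u_0}^1\rho(u)\Bigl(\frac{q(u)-p(u)}{q(u)-p(u)+\zeta}\Bigr)^kdu.
\]
The image of the finite measure $\rho\,du$ under $r$ has no atoms, so the first term is below $\eta/3$ for small $\zeta$. For large $k$, the second term and $\bar\rho/k$ are also below $\eta/3$. Then $V(c)\le0$ for all $c>L$, and the profile is an equilibrium.

\emph{Profit.} Bob earns $\int_{u_0}^1(q-p)\,du$. If $c>\gamma(u)$, then
\[
\int_{u_0}^u(q(t)-c)\,dt<\int_0^{u_0}(c-q(t))\,dt\le\Lambda(c).
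\]
Hence $\limsup_{\eta\to0}r(u)\le\gamma(u)$. By Fatou's lemma, the lower limit of his profit as $\eta\to0$ is at least
\[
\int_0^1\bigl(q-\max\{\ell,\gamma\}\bigr)^+du\ge\Pi_\infty-(\ell-b_0).
\]
Choose $\ell$ close to $b_0$, then $\eta$ small, then $k$ large.\qed

\subsection{Proof of Theorem~\ref{thm:two}}

Condition on $S=s$. Steps 1--3 assume only that the leaders respond optimally, so the followers' strategies are arbitrary.

Let $B_i$ be leader $i$'s bid, now with abstention recorded as $-\infty$, and let $j$ denote the other leader. For $c\ge L$, let $G(c)$ be the probability that no follower bids above $c$. Define
\begin{gather*}
x_i(c)=\Pr(B_i\le c),\qquad W_i(u,c)=\E[g_i(u,U_j)-c;\ B_j\le c],\\
D(c)=\E[v-c;\ B_1\le c,\ B_2\le c].
\end{gather*}
These are right-continuous in $c$. An argument $c-$ means that the inequalities on bids are strict. A bid is \emph{serious} if it wins with positive probability. A pair $(u,b)$ is \emph{optimal} if $b$ is a best response for type $u$.

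\paraheader{Step 1: best responses.} The gain from raising a bid is nondecreasing in one's type, and strictly increasing if the chance of winning rises. If that chance is positive and does not rise, the lower bid is strictly better. So if $(u,b)$ is optimal and $b$ is serious, no higher type has a best response below $b$. Consequently $x_i(b-)\le u\le x_i(b)$. Moreover, for every serious $b$, the events $\{B_i<b\}$ and $\{B_i\le b\}$ are almost surely lower intervals of types.

Let $(u,b)$ be optimal for $i$, with $G(b)>0$. Under uniform tie-breaking her payoff is $\alpha M$, where $0<\alpha\le G(b)$ and $M$ is a strict convex combination of $W_i(u,b-)$ and $W_i(u,b)$. The weights do not depend on $u$. Optimality gives $M\ge0$ and $G(c)W_i(u,c)\le\alpha M$. Thus $W_i(u,c)\le M$ for $c\ge b$. Taking $c=b$ shows that $M\le W_i(u,b-)$. Since $W_i(\cdot,c)-W_i(\cdot,b-)$ is nondecreasing,
\begin{equation}\label{eq:up}
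W_i(u,b-)\ge0,\qquad W_i(u',c)\le W_i(u',b-)\quad\text{for }u'\le u,\ c\ge b.
\end{equation}

The leaders cannot both have an atom at a bid $b$ with $G(b)>0$. If they did, $b$ would be serious for both. For a type $u$ in $i$'s atom, \eqref{eq:up} says that $g_i(u,\cdot)-b$ has nonpositive integral over $j$'s atom. Its integral over the lower types of $j$ is then nonpositive too, so $M=0$. But $M$ is strictly increasing in $u$, so this holds for at most one type.

It now follows from \eqref{eq:up} that
\begin{equation}\label{eq:jump}
D(b-)\le D(b)\qquad\text{whenever }G(b)>0.
\end{equation}
If $(u,b)$ is optimal, $b$ is serious and $c\ge b$, we also have
\begin{equation}\label{eq:int}
\int_0^uW_i(u',c)\,du'\le\int_0^{x_i(b)}W_i(u',b-)\,du'\le D(b).
\end{equation}
Here the middle term is $D(b-)$ if $j$ has an atom at $b$, and $D(b)$ otherwise.

\paraheader{Step 2: the lowest price.} Let $\underline c=\inf\{c\ge L:G(c)x_1(c)x_2(c)>0\}$. All bids above $\underline c$ are serious, so $\{B_i\le c\}=\{U_i\le x_i(c)\}$ almost surely for $c\ge\underline c$. Serious bids below $\underline c$ are made with probability zero.

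Call a leader \emph{idle} if she almost surely makes no serious bid at or below $\underline c$. By Step 1, at least one leader is idle. If $i$ is idle, her types $u<x_i(\underline c)$ earn zero, so they have $W_i(u,c)\le0$ for all $c\ge\underline c$.

We claim that $x_1(\underline c)$ and $x_2(\underline c)$ are positive. Suppose, say, that $x_1(\underline c)=0$, and let $y=x_2(\underline c)$. Then leader 2 is idle, which gives $g(0+,t)\le\underline c$ for $t<y$. By (A2), $g<L$ near $(0,0)$. Leader 1 has optimal pairs with $u\downarrow0$ and $b\downarrow\underline c$. By \eqref{eq:up}, the average of $g(u,t)$ over $t<x_2(b-)$ is at least $\underline c$. These averages converge to the average of $g(0+,t)$ over $t<y$, or to $\inf g$ if $y=0$. Either limit is below $\underline c$, a contradiction.

Fix $0<a<\min_ix_i(\underline c)$, and put
\[
\kappa=\min_i\int_0^a\!\!\int_0^a\bigl(g_i(a,t)-g_i(u,t)\bigr)\,dt\,du>0.
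\]
For $c\ge\underline c$ and either $i$,
\begin{equation}\label{eq:kappa}
W_i(u,c)\le0\ \text{ for all }u<x_i(c)\quad\Longrightarrow\quad D(c)\le-\kappa,
\end{equation}
because then $D(c)\le\int_0^a(W_i(u,c)-W_i(a,c))\,du$. Applying this to an idle leader gives $D(\underline c)\le-\kappa$.

Finally, $G=0$ on $[L,\underline c)$. Otherwise $x_1x_2$ would vanish just below $\underline c$, so $D(\underline c-)=0$, contradicting \eqref{eq:jump}.

\paraheader{Step 3: $D<0$ on $[\underline c,\infty)$.} Suppose not. For $y\in(-\kappa,0]$, let $c_y>\underline c$ be the first point of $[\underline c,\infty)$ at which $D\ge y$. By \eqref{eq:jump}, $D$ is upper semicontinuous on this half-line. So its maximum on any interval $[\underline c,c']$ with $c'<c_y$ is below $y$.

Fix $i$. By \eqref{eq:kappa}, some $\hat u<x_i(c_y)$ has $W_i(\hat u,c_y)>0$. Types above $\hat u$ earn positive profit. Hence there are optimal pairs with $u\uparrow x_i(c_y)$ and serious bids $b\in[\underline c,c_y]$. By \eqref{eq:int}, $\liminf D(b)\ge D(c_y)$, which forces $b\to c_y$. Passing to the limit in \eqref{eq:up} gives
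\begin{equation}\label{eq:record}
W_i(u,c)\le W_i(u,c_y-)\qquad\text{for }u<x_i(c_y),\ c\ge c_y.
\end{equation}
If $j$ had an atom at $c_y$, then by \eqref{eq:record} it would contribute a nonpositive amount to $W_i(\hat u,c_y)$. So would the lower types of $j$, contradicting $W_i(\hat u,c_y)>0$. Thus neither leader has an atom at $c_y$, and $D(c_y)=y$. In particular, $c_y$ is strictly increasing in $y$.

Now fix $y\in(-\kappa,0)$, and write $c=c_y$, $x_i=x_i(c)$ and $W_i=W_i(x_i,c)$. We have $x_i<1$, since each leader has optimal serious bids near $c_{y/2}>c$. We also have $W_i>0$, and hence $h=g(x_1,x_2)-c>0$.

Let $y'\uparrow y$ and put $c'=c_{y'}$. By upper semicontinuity, $\epsilon=c-c'\downarrow0$. Applying \eqref{eq:record} at $c'$, with $u\uparrow x_i(c')$, gives
\[
\int_{x_j(c')}^{x_j}\bigl(g_i(x_i(c'),t)-c\bigr)\,dt\le x_j(c')\,\epsilon.
\]
So $0\le x_j-x_j(c')\le(x_j/h+o(1))\,\epsilon$ for both $j$.

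The expression $D=\int_0^{x_1}\!\int_0^{x_2}(g-c)$ is continuously differentiable in $(x_1,x_2,c)$, with partial derivatives $W_1$, $W_2$ and $-x_1x_2$. Integrating (A3) over the rectangle gives $x_1W_1+x_2W_2\le x_1x_2h+D(c)$. Therefore
\[
0<D(c)-D(c')\le\Bigl(\frac{x_1W_1+x_2W_2}{h}-x_1x_2+o(1)\Bigr)\epsilon\le\Bigl(\frac yh+o(1)\Bigr)\epsilon.
\]
This is impossible for small $\epsilon$, because $y<0$.

\paraheader{Step 4: followers abstain.} By Step 2, the highest follower bid $c$, if there is one, is almost surely at least $\underline c$ and has $G(c)>0$. At most one leader has an atom at $c$. So the followers' total payoff given their bids is a convex combination of $D(c-)$ and $D(c)$. It is negative by \eqref{eq:jump} and Step 3. Their ex ante equilibrium profits are nonnegative, so they abstain almost surely.

Conversely, let the leaders play the two-bidder equilibrium of Section~\ref{sec:two} and let the followers abstain. Steps 1--3 apply with $G\equiv1$ and $\underline c=L$. They show that every deviation by a follower loses money. So this profile is an equilibrium.

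\paraheader{Step 5: the leaders' strategies.} In any equilibrium we now have $G\equiv1$, $\underline c=L$ and $x_i(L)>0$. Thus every bid is serious.

Suppose $j$ has an atom at $c>L$. Then $i$ has none there. Leader $i$ must have optimal pairs with $b\uparrow c$, or else $j$ would lower her bid. By \eqref{eq:up}, these pairs satisfy $g_i(u,t)\ge b$ for $t\ge x_j(b-)$. Their types are at least $x_i(L)$. So by (A1) and (A3), the integral of $g_i(u,\cdot)-b$ over $j$'s atom is bounded below by a positive constant. Raising the bid to just above $c$ gains at least this constant and costs at most $c-b$, a contradiction. Hence $x_1$ and $x_2$ are continuous on $[L,\infty)$.

If one of them is constant on an interval, so is the other, since a bid inside the interval could be lowered. Such an interval cannot be followed by further bids, since by continuity the bids just above it could also be profitably lowered. So both functions are strictly increasing on a common interval $[L,\bar c)$ and tend to $1$ at $\bar c\le\infty$. We have $\bar c>L$. Otherwise an idle leader would have $\int_0^1g_i(u,t)\,dt\le L$ for all $u$, contrary to (A2).

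By continuity, $(x_i(c),c)$ is optimal for $c\in(L,\bar c)$. So $h(c)=g(x_1(c),x_2(c))-c$ is positive. For $L<c'<c<\bar c$, the incentive constraints of types $x_i(c')$ and $x_i(c)$ give
\[
\int_{x_j(c')}^{x_j(c)}\bigl(g_i(x_i(c'),t)-c\bigr)dt\le x_j(c')(c-c')\le\int_{x_j(c')}^{x_j(c)}\bigl(g_i(x_i(c),t)-c\bigr)dt.
\]
Hence each $x_j$ is differentiable, with $x_j'/x_j=1/h$. The ratio $x_1/x_2$ is constant and tends to $1$. So $x_1=x_2=x$, and $(cx)'=g(x,x)\,x'$.

Letting $c\downarrow L$ gives $W_i(x(L),L)\ge0$ for both leaders, with equality for an idle one. The expression in (A2) is strictly increasing in $u_R$, so $x(L)=u_R$. Integration now gives \eqref{eq:two}. Below $u_R$, an idle leader $i$ abstains and has $W_i(u,L)<0$. The other leader's payoff from bidding $L$ is then $W_j(u,L)$, so she bids $L$ when this is positive and abstains when it is negative. These are the stated strategies.\qed

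\end{document}
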